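# NoT NoT: Why Weight Negation Unlearns, and Why It Works Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

The NoT algorithm removes a client from a federated model by negating the first layer and fine-tuning on the retained data. Its authors found that re-initializing this layer, which destroys more information, does about as poorly as fine-tuning alone. We explain this by deriving the exact high-dimensional dynamics of perturbation and fine-tuning. The model is a linear patch embedding followed by a wide network of any depth $L$, with all layers trained.

When the retained examples far outnumber the embedding's parameters, the network **heals**. Fine-tuning rebuilds the old embedding and restores the forgotten labels, even if they are independent of all retained data. Only perturbations that point against the trained layer escape. For smooth ReLU-like activations, negation escapes robustly and matches the predictions of retraining up to $O(1/L)$. However, a second negation fully restores the first departed client, and no later client is ever forgotten.

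## 1. Introduction

Federated unlearning asks a server to remove a client's influence from a trained model, ideally without stored updates or access to that client's data. Khalil et al. [1] propose NoT, which negates the first layer and then fine-tunes. They argue that a good perturbation is *strong*, meaning that it raises the loss, and *resilient*, meaning that fine-tuning quickly lowers the loss again.

This account leaves a puzzle. Negation is invertible, whereas re-initialization erases the layer. Yet in their ablation on a vision transformer's patch embedding, re-initialization and noise behave like no perturbation, while negation nearly matches retraining [1, Section 6.3]. Which perturbations unlearn, and why should negation be one of them?

Our answer is that the upper layers tie every memorized label to the embedding under which it was learned. After a perturbation, each retained example pulls the embedding toward its old value. These pulls add up, so the embedding returns before the upper layers can memorize anew, and the forgotten labels return with it. At the negated embedding the pull vanishes, and for ReLU-like activations a barrier surrounds that point.

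Our **contributions** are:

- **Exact dynamics.** We determine the limiting predictions after any finite sequence of first-layer perturbations, including ones chosen using the forget data (Theorem 1).
- **A healing threshold.** Every perturbation whose cosine with the trained layer exceeds a negative threshold is undone. For whitened patches the threshold is sharp (Theorem 2).
- **A guarantee for negation.** For ReLU-like activations, negation and all nearby perturbations leave only an $O(1/L)$ fraction of the memory visible (Theorem 3).
- **Failure under repeated requests.** The second request reverses the first and removes nothing itself (Theorem 4).

## 2. Related Work

**Unlearning by perturbation.** Noise followed by retained-data training has certified guarantees [2, 3]. In interpolating models, loss gradients alone remove nothing [4]. The theorems of [1] concern the time needed to change a loss gap and the state of the network just after negation. They do not determine what it predicts after fine-tuning.

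**Recovery without rehearsal.** Retraining on some memories can revive others [5]. Experiments show this after resetting a layer [6] and after many unlearning methods [7]. Erased knowledge can also reappear under later edits [8]. The closest theory treats linear or fixed-kernel models, where retained errors extrapolate to overlapping forgotten inputs [9, 10], or a shift shared by all old facts [11]. Here a layer moves a distance comparable to its norm, and the outcome depends on a non-convex landscape. To our knowledge, neither recovery from complete erasure of a layer nor a threshold for it has been proved for deep nonlinear networks.

**Tools.** We use the neural tangent kernel (NTK) [12, 13], zero-output initialization [14], the ReLU kernel [15], and the splitting of a high-dimensional kernel into signal and diagonal parts [16]. The concentration of deep ReLU kernels near the diagonal is known [17]. Hand and Voroninski [18] found an exceptional antipodal critical point in the inversion of random ReLU generators, which suggested the mechanism studied here.

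## 3. Preliminaries

**Data.** The pairs $(c_i,y_i)$, $i\le n$, are i.i.d. from a fixed law on $\mathbb S^{d-1}\times[-1,1]$. Write
$$y_i=f_*(c_i)+\varepsilon_i,\qquad f_*(c)=\mathbb E[y\mid c],\qquad \varsigma^2=\mathbb E\varepsilon_i^2>0 .$$
The function $f_*$ can be learned, while $\varepsilon_i$ can only be memorized.

The input $X_i\in\mathbb R^{P\times q}$ consists of $P$ patches. Fix a signal fraction $\gamma\in[0,1)$, and let $\Sigma$ be a patch covariance with eigenvalues between two positive constants. We assume that, with probability tending to one,
$$\max_{i,j}\|X_i^\top X_j-G_{ij}\Sigma\|_{\rm op}\le n^{-2},\qquad G_{ii}=1,\quad G_{ij}=\gamma\langle c_i,c_j\rangle\ \ (i\ne j).\tag{1}$$
An example is $X_i=\sqrt\gamma\sum_{a\le d}c_{ia}Z'_a+\sqrt{1-\gamma}\,Z_i$, where the matrices $Z'_a,Z_i$ have independent $N(0,\Sigma/P)$ rows. Covariance concentration gives (1) when $q\le n$ and $P\ge n^6$.

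**Model.** For an embedding $W\in\mathbb R^{q\times k}$ with $p=qk$ parameters, let
$$\mathcal N(X)=g_\theta\big(XW/\|XW\|_F\big).$$
The upper network is $g_\theta=(g^+-g^-)/\sqrt2$. Each of $g^\pm$ has $L$ hidden layers of width $m$:
$$x^1=\sigma(V^1z),\qquad x^{\ell+1}=\sigma(V^{\ell+1}x^\ell/\sqrt m),\qquad g^\pm(z)=V^{L+1}x^L/\sqrt m .$$
The two copies start from the same standard Gaussian weights, so $g_{\theta^0}=0$. The activation is smooth, with bounded derivatives of every positive order. It satisfies $\mathbb E\sigma(Z)^2=1$ and $\mathbb E\sigma'(Z)\ne0$ for standard Gaussian $Z$.

Let $\kappa(\rho)=\mathbb E\sigma(Z)\sigma(Z')$ for standard Gaussians with correlation $\rho$. The NTK of the upper network is $\Theta=\Theta_L$, where
$$\rho_0=\Theta_0=\rho,\qquad \rho_{\ell+1}=\kappa(\rho_\ell),\qquad \Theta_{\ell+1}=\rho_{\ell+1}+\kappa'(\rho_\ell)\Theta_\ell .\tag{2}$$
The Hermite expansion of $\sigma$ gives $\Theta(\rho)=\sum_\nu a_\nu\rho^\nu$, with $a_\nu\ge0$, $a_1>0$, and $\sum_\nu\nu^ja_\nu<\infty$ for all $j$. We assume that $f_*$ belongs to the reproducing kernel Hilbert space of $\Theta(\gamma\langle c,c'\rangle)$.

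**Definition 1 (Memory kernel).** Put $\lambda=\Theta(1)-\Theta(\gamma)$ and
$$\psi(\rho)=\frac{\Theta(\rho)-\Theta(\gamma\rho)}{\lambda}.$$

Thus $\psi(0)=0$, $|\psi|\le\psi(1)=1$, and $\psi'>0$ on $[0,1]$.

**Protocol.** Fix $T\ge1$, a number of requests $J$, and deterministic index sets $D_0\supseteq\dots\supseteq D_J$ of size $\Omega(n)$. Indices outside $D_0$ are test examples. During phase $j$, the interval $(jT,(j+1)T]$, all parameters follow
$$(\dot\theta,\dot W)=-\lambda^{-1}\nabla\mathcal L,\qquad \mathcal L=\tfrac12\sum_{i\in D_j}(\mathcal N(X_i)-y_i)^2 .$$
This is the small-step limit of FedAvg with full participation. Between phases, the server replaces $W$ by any matrix, which may depend on all the data. NoT uses $-W$. Let $\tau_i$ be the time at which example $i$ stops being used, with $\tau_i=0$ for test examples.

Scale invariance conserves $\|W\|_F$ within a phase. We assume $\|W\|_F^2=\Omega(n)$ in every phase and set
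$$\Lambda_j=\frac{\varsigma^2|D_j|}{\lambda\|W\|_F^2}.$$
For standard Gaussian entries, $\|W\|_F^2\approx p$. So $\Lambda_j$ is proportional to the number of examples per embedding parameter, and it may be an arbitrarily large constant.

## 4. Unlearning Dynamics

### 4.1. What Survives a Perturbation?

Represent the embedding by the unit vector $w=\Sigma^{1/2}W/\|\Sigma^{1/2}W\|_F$. Cosines between embeddings are inner products of these vectors. Let $\Pi_w$ project onto the tangent space at $w$, let $\nabla$ denote the spherical gradient, and put
$$A(w)=\langle w,\Sigma^{-1}w\rangle\,\Pi_w\Sigma\,\Pi_w .$$
On the tangent space, $A(w)$ has eigenvalues between two positive constants. It is the identity there when $\Sigma=I$.

The *reduced system* consists of a unit vector $\bar w_t$ and one function $h_t$ on the sphere, with $h_0=0$. In phase $j$,
$$r_t=1-h_t(\bar w_t),\qquad \partial_th_t=r_t\,\psi(\langle\cdot,\bar w_t\rangle),\qquad \dot{\bar w}_t=\Lambda_j\,r_t\,A(\bar w_t)\nabla h_t(\bar w_t).\tag{3}$$
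At the start of each phase, $\bar w$ is set to the network's current $w$.

**Theorem 1.** *There is a function $m_0(n)$ such that, as $n\to\infty$ with $m\ge m_0(n)$, the following hold in probability. First, $\sup_t\|w_t-\bar w_t\|\to0$. Second, for each fixed $t\in(0,(J+1)T]$,*
$$\frac1n\sum_{i=1}^n\Big(\mathcal N_t(X_i)-f_*(c_i)-h_{t\wedge\tau_i}(\bar w_t)\,\varepsilon_i\Big)^2\to0 .$$
*Both statements remain true if the starting points and the $\Lambda_j$ in (3) are changed by $o(1)$ in probability.* (Proof in Appendix A.2.)

We call $h_{t\wedge\tau_i}(\bar w_t)$ the *memory* of example $i$. The function $h_{\tau_i}$ is frozen when the example leaves. A perturbation changes only the point at which it is evaluated.

During initial training, $\bar w_t=w_0$ and $h_t=(1-e^{-t})\psi(\langle\cdot,w_0\rangle)$. Every training example therefore has memory $M_*=1-e^{-T}$ before the first request.

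Consider that request, with retain set $D_r=D_1$ and forget set $D_u=D_0\setminus D_1$. Suppose that $\Lambda_1\to\Lambda$ and that the cosine between the perturbed and trained embeddings tends to $\rho$. Counting time from the request, the memory of $D_u$ is
$$M_t=M_*\,\psi(\langle\bar w_t,w_0\rangle).$$
Retraining is the case $J=0$, $D_0=D_r$ of Theorem 1. Hence, for $|D_u|=\Omega(n)$,
$$\frac1{|D_u|}\sum_{i\in D_u}\big(\mathcal N_t(X_i)-\mathcal N_t^{\rm Retrain}(X_i)-M_t\varepsilon_i\big)^2\to0 .\tag{4}$$
Both models predict $f_*$ on test data. Their mean squared errors on $D_r$ tend to $\varsigma^2r_t^2$ and $\varsigma^2e^{-2t}$, respectively.

### 4.2. When Does a Layer Heal?

Let $\rho_+$ be the largest zero of $\psi'$ in $[-1,1]$, or $-1$ if there is none. Let $\rho_-$ be the smallest global minimizer of $\psi$. Then $-1\le\rho_-\le\rho_+<0$. Put $\mu=\max_{[-1,0]}|\psi|$.

**Theorem 2.** *The following hold for every $t>0$.*

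**(a) No erasure by fine-tuning.** *For every perturbation, $M_t\ge M_0$ and $r_t\ge e^{-t}-M_t-\mu$.*

**(b) Healing.** *If $\rho>\rho_+$ and $\Lambda\ge2$, then*
$$\min(M_t,\,1-r_t)\ \ge\ M_*-C\Big(1+\frac1t\Big)\frac{\log\Lambda}{\Lambda},$$
*where $C$ depends only on $\psi$, $\rho$ and the eigenvalue bounds for $\Sigma$.*

**(c) Trapping.** *If $\rho<\rho_-$ or $\rho=-1$, then $|M_t|\le\mu$ for every $\Lambda$. When $\Sigma=I$, this holds for all $\rho\le\rho_+$. For negation,*
$$M_t=M_*\psi(-1),\qquad r_t=(1-M_*\psi(-1))\,e^{-t}.$$

The proof is in Appendix A.3.

Re-initialization has $\rho=0$ as $p\to\infty$, so it starts with zero memory. For large $\Lambda$, part (b) shows that the memory returns in a vanishing fraction of the retraining time. Independent additive noise of any strength has $\rho\ge0$ and heals too. Part (a) shows that any lead over retraining, beyond $\mu$, is matched by memory of the forget set.

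The motion of the first layer is essential. For small $\Lambda$, equation (3) moves $\bar w$ by only $O(\Lambda)$, and re-initialization does hide the labels.

> *When retained examples are plentiful, a first-layer perturbation must point against the trained layer. Otherwise fine-tuning undoes it.*

## 5. Weight Negation

### 5.1. Why Negation Unlearns

Theorem 2(c) is useful when $\mu$ is small, and it covers a neighborhood of negation when $\rho_->-1$. Both hold near the normalized ReLU $\sigma_R(z)=\sqrt2\max(z,0)$. Call an activation as in Section 3 *$\eta$-close to ReLU* if
$$\mathbb E(\sigma-\sigma_R)(Z)^2+\mathbb E(\sigma'-\sigma_R')(Z)^2\le\eta .$$
Normalized softplus, GELU and SiLU qualify when they are sufficiently sharp.

**Theorem 3.** *For every $L\ge1$ and $\gamma\in[0,1)$ there is $\eta>0$ such that every activation $\eta$-close to ReLU satisfies*
$$\mu\le\frac{C_\gamma}{L},\qquad \rho_->-1,\qquad \arccos(-\rho_+)\le\frac2{\sqrt L}+30\gamma .$$
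*The constant $C_\gamma$ depends only on $\gamma$.* (Proof in Appendix A.4.)

By (4), NoT then matches retraining on the forget set up to root-mean-square error $C_\gamma\varsigma/L+o(1)$, for every $\Lambda$. So does every perturbation sufficiently close to negation. Conversely, any perturbation at an angle greater than $2/\sqrt L+30\gamma$ from negation heals when $\Lambda$ is large. For the ReLU kernel with $L=1$ and $\gamma=0$, both thresholds equal $-\cos\omega\approx-0.79$, where $\omega\tan\omega=1/2$.

The activation matters. For odd $\sigma$, such as normalized $\tanh$, the function $\psi$ is odd with $\psi'>0$. Every $\rho>-1$ then heals, and negation gives $M_t=-M_*$. The labels remain fully readable, with their sign reversed.

Khalil et al. ask about other perturbations that preserve layer-wise optimality. In this model that property does not decide the outcome. Every channel rotation $W\mapsto WO$ preserves it, since $V^1$ can absorb $O$. For even $k$, such rotations realize every cosine in $[-1,1]$.

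### 5.2. Why It Works Only Once

**Theorem 4.** *Suppose that every request is answered by negation. In the reduced system:*

**(a)** *Examples removed at the first request have memory $M_*\psi(-1)$ after an odd number of requests, and their full original memory $M_*$ after an even number.*

**(b)** *Examples removed at any later request have memory within $2e^{-T}+3|\psi(-1)|$ of $1$ at all subsequent times.*

The proof is in Appendix A.5, and Theorem 1 transfers both statements to the network. The first round of fine-tuning stores every remaining label a second time, under the negated embedding. Later negations only switch between the two copies.

## 6. Limitations

The inputs have dimension much larger than $n$, and the required width is not quantified. The upper layers stay in the kernel regime, while the linear embedding is free to move. We use squared loss, with no weight decay and no trainable normalization gain. The network results cover smooth approximations of ReLU, not ReLU itself. For general $\Sigma$, we do not resolve the interval $[\rho_-,\rho_+]$.

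The guarantee for negation concerns predictions. By Theorem 4, it cannot be extended to a guarantee that the weights hide the data. We ran no experiments, and the agreement with the ablation of [1] is qualitative. In our limit $f_*$ is learned in negligible time, so any saving from reusing learned structure is invisible.

## 7. Conclusion

In this model, retained examples suffice to rebuild a destroyed embedding, and rebuilding it recovers everything the network memorized. Negation works because it places the embedding where this repair cannot begin. The memory stays in the upper layers, and the next negation exposes it. Evaluations of such methods should therefore include a second request and measure the first client again.

# Supplementary Material

## A. Mathematical Proofs

### A.1. Uniform Kernel Convergence

Write $K_\theta(z,z')=\langle\nabla_\theta g_\theta(z),\nabla_\theta g_\theta(z')\rangle$. We use two known facts about the limit $m\to\infty$.

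- **(F1)** For fixed unit vectors, $K_{\theta^0}(z,z')\to\Theta(\langle z,z'\rangle)$ in probability [13].
- **(F2)** Let $v\in\mathbb R^m$ be built from standard Gaussian vectors in a fixed number of steps. Each step applies a coordinatewise smooth map with polynomially bounded derivatives, or multiplies by a matrix with i.i.d. $N(0,1/m)$ entries or by its transpose. Matrices may be reused. Then $m^{-1}\sum_jv_j$ converges in $L^s$ for every finite $s$ [19].

**Lemma 1.** *Fix the input dimension and a radius $B$. As $m\to\infty$, the difference $K_\theta(z,z')-\Theta(\langle z,z'\rangle)$ and its spherical gradient in $z$ tend to zero in probability, uniformly over unit $z,z'$ and $\|\theta-\theta^0\|\le B$.*

*Proof.* The kernel is the average of those of $g^+$ and $g^-$, so consider one copy. Fix $z$. Consider the forward vectors, the backward vectors multiplied by $\sqrt m$, and their $z$-derivatives up to a fixed order. At initialization, these and all intermediate vectors $v$ are of the type in (F2). Applying (F2) to powers of $v$ shows that $\|v\|/\sqrt m$ has bounded moments, and that every moment of $\|v\|_\infty$ is at most $m^{o(1)}$.

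Let $\Delta(v)=\sup_{\|\theta-\theta^0\|\le B}\|v(\theta)-v(\theta^0)\|$. Every moment of $\Delta(v)$ is also at most $m^{o(1)}$, by induction along the computation:

- For $V^1z$, the columns of $V^1$, and $V^{L+1}$, we have $\Delta\le B$.
- A coordinatewise map of vectors $v_a$ gives $\Delta\le C\big(1+\sum_a\|v_a(\theta^0)\|_\infty+\sum_a\Delta(v_a)\big)^C$.
- Multiplication by $V/\sqrt m$ or its transpose gives $\Delta\le\big((\|V(\theta^0)\|_{\rm op}+B)\Delta(v)+B\|v(\theta^0)\|\big)/\sqrt m$.

Each block of a $z$-derivative of $\nabla_\theta g$ is a finite sum of terms $vv'^\top/m$ or $v\xi^\top/\sqrt m$, with $\xi$ deterministic and bounded. Its norm at $\theta^0$ is thus bounded in $L^2$, and its maximal change over the ball tends to zero in $L^2$. Rotation invariance of $V^1$ makes these bounds uniform in $z$.

Integrate over the sphere and apply the Sobolev embedding into $C^2$, whose constant for Hilbert-valued maps does not depend on $m$. It follows that $K_{\theta^0}$ is bounded in probability in $C^2$, and that $\sup_\theta\|K_\theta-K_{\theta^0}\|_{C^2}\to0$ in probability. The Arzelà–Ascoli theorem now upgrades (F1) to convergence in $C^1$. ∎

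### A.2. Proof of Theorem 1

Constants do not depend on $n,m,p,P$, and $\tilde O$ hides powers of $\log n$. Let $D$ be the current training set. Vectors indexed by examples are restricted to $D$ unless stated otherwise.

Choose an integer $1\le N=O(\log n)$ with $\gamma^N\le n^{-2}$. Define
$$\phi(c,w)=\bigoplus_{\nu\le N}\sqrt{\frac{a_\nu\gamma^\nu}{\lambda}}\;c^{\otimes\nu}\otimes w^{\otimes\nu},\qquad \chi(w)=\bigoplus_{\nu\ge1}\sqrt{\frac{a_\nu(1-\gamma^\nu)}{\lambda}}\;w^{\otimes\nu}.$$
Let $\phi_0(c)$ be $\phi(c,w)$ without the factors $w^{\otimes\nu}$. We have $\langle\chi(w),\chi(w')\rangle=\psi(\langle w,w'\rangle)$. The first two derivatives of $\chi$ are bounded on the unit ball, independently of $p$.

With probability tending to one, (1) holds and each training set satisfies:

1. $\|\varepsilon\|^2=\varsigma^2|D|+\tilde O(\sqrt n)$.
2. $|\langle\varepsilon,s\rangle|\le\tilde O(1)\|s\|$ whenever $s_i=Q(c_i)$ for a polynomial $Q$ of degree at most $N$.
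3. The averages of $\phi_0(c_i)^{\otimes2}$ over $D$ and over all $n$ examples differ in norm by $\tilde O(n^{-1/2})$.

All three follow from second moments and Markov's inequality. For property 2, condition on the $c_i$. The projection of $\varepsilon$ onto the space of such vectors $s$ has expected squared norm at most $(N+1)^d$.

**Step 1: Splitting the network.** Choose $m_0(n)$ so that, with probability at least $1-1/n$, the errors in Lemma 1 are at most $n^{-2}$ for $B=n^{J+1}$. The rest of the proof is deterministic. Within a phase,
$$\dot{\mathcal L}=-\lambda\big(\|\dot\theta\|^2+\|\dot W\|_F^2\big).\tag{5}$$
In the ball, $|g_\theta|\le C\|\theta-\theta^0\|$. By (5) and Cauchy–Schwarz, a phase multiplies $1+\|\theta-\theta^0\|$ by at most $C\sqrt n$. So $\theta$ never leaves the ball when $n$ is large.

Let $z_i(w)=X_i\Sigma^{-1/2}w/\|X_i\Sigma^{-1/2}w\|_F$. By (1), $\langle z_i(w),z_j(w')\rangle=G_{ij}\langle w,w'\rangle+O(n^{-2})$. Therefore
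$$\lambda^{-1}K_\theta(z_i(w),z_j(w'))=\langle\phi(c_i,w),\phi(c_j,w')\rangle+\mathbf 1_{i=j}\langle\chi(w),\chi(w')\rangle+O(n^{-2}).\tag{6}$$
Both estimates are uniform and also hold for the gradient in $w$.

Let $R_i=y_i-\mathcal N_t(X_i)$ for $i\in D$, and $R_i=0$ otherwise. Starting from zero, define
$$\dot u=\sum_iR_i\,\phi(c_i,w_t),\qquad \dot v_i=R_i\,\chi(w_t).$$
Integrating $\partial_tg_{\theta_t}(z)=\lambda^{-1}\sum_jR_jK_{\theta_t}(z,z_j(w_t))$ gives, for every $i$ and $w$,
$$g_{\theta_t}(z_i(w))=\langle u,\phi(c_i,w)\rangle+\langle v_i,\chi(w)\rangle+e_i(w),\qquad \|e_i\|_{C^1}\le Cn^{-3/2}\int_0^t\|R\| .\tag{7}$$
Also, (6) gives $\lambda\|\dot\theta\|^2=\|\dot u\|^2+(1+O(1/n))\|R\|^2\ge\|\dot u\|^2$.

**Step 2: An energy estimate.** Write $f_*(c)=\sum_\nu\sqrt{a_\nu\gamma^\nu/\lambda}\,\langle U_\nu,c^{\otimes\nu}\rangle$ with $\sum_\nu\|U_\nu\|^2<\infty$. Put $u_*(w)=\bigoplus_{\nu\le N}U_\nu\otimes w^{\otimes\nu}$. This map is bounded and $O(N)$-Lipschitz, and $\langle u_*(w),\phi(c,w)\rangle=f_*(c)+O(1/n)$.

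Along the actual path $w_t$, define
$$\dot{\hat h}=\hat r\,\chi(w_t),\qquad \hat r=1-\langle\hat h,\chi(w_t)\rangle,\qquad \hat h_0=0 .$$
Both $\hat h$ and $\hat r$ are bounded, since $\frac{d}{dt}\|\hat h\|^2=2\hat r(1-\hat r)\le\frac12$. Introduce the errors
$$\tilde u=u-u_*(w_t),\qquad \tilde v_i=v_i-\varepsilon_i\hat h_{t\wedge\tau_i},\qquad \mathcal E=\|\tilde u\|^2+\sum_{i=1}^n\|\tilde v_i\|^2 .$$
Set $s_i=\langle\tilde u,\phi(c_i,w_t)\rangle$ and $b_i=\langle\tilde v_i,\chi(w_t)\rangle$. Then (7) becomes
$$\mathcal N_t(X_i)=f_*(c_i)+\varepsilon_i\langle\hat h_{t\wedge\tau_i},\chi(w_t)\rangle+s_i+b_i+e_i',\tag{8}$$
with $e_i'=e_i(w_t)+O(1/n)$. On $D$, the vector $\delta=R-\hat r\varepsilon$ therefore satisfies $\delta=-(s+b+e')$ and $\dot{\tilde v}_i=\delta_i\chi(w_t)$.

We prove by induction over the phases that
$$\sup\mathcal L=\tilde O(n),\qquad \sup\mathcal E+\int\|\delta\|^2=\tilde O(1).\tag{9}$$
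Initially $\mathcal E=O(1)$, and replacing $W$ changes $\tilde u$ by $O(1)$. So each phase starts with $\mathcal E=\tilde O(1)$ and, by (8), with $\mathcal L=\tilde O(n)$. The loss then decreases. Step 1 and $\|W\|_F^2=\Omega(n)$ give
$$\|e_i\|_{C^1}=\tilde O(1/n),\qquad \int\|\dot u\|^2=\tilde O(n),\qquad \int\|\dot w\|^2=\tilde O(1).\tag{10}$$
Differentiating $\mathcal E$,
$$\tfrac12\dot{\mathcal E}=\langle\delta,s+b\rangle+\hat r\langle\varepsilon,s\rangle-\Big\langle\tilde u,\frac{d}{dt}u_*(w_t)\Big\rangle .$$
The first term equals $-\|\delta\|^2-\langle\delta,e'\rangle$. By property 2, the second is at most $\tilde O(1)(\|\delta\|+\sqrt{\mathcal E}+\|e'\|)$. The third is at most $CN\sqrt{\mathcal E}\|\dot w\|$. Hence
$$\dot{\mathcal E}+\|\delta\|^2\le\tilde O(1)\,(1+\sqrt{\mathcal E})(1+\|\dot w\|).$$
Integrating and using (10) gives $\sup\mathcal E+\int\|\delta\|^2\le\tilde O(1)(1+\sup\sqrt{\mathcal E})$, which proves (9).

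**Step 3: The force on the embedding.** The chain rule gives
$$\dot w=\frac{\Lambda_j}{\varsigma^2|D|}\,A(w)\sum_iR_i\nabla_w\,g_\theta(z_i(w)).$$
Insert the three terms of (7). The terms $e_i$ contribute $\tilde O(1)$ to the sum.

Differentiating $w^{\otimes\nu}$ in a unit direction gives a tensor of norm at most $\nu$. Comparing degree by degree, the signal term contributes at most $N\|u\|\|\dot u\|$. Its time integral is $\tilde O(\sqrt n)$ by (9) and (10).

For the remaining term, Cauchy–Schwarz and property 1 give
$$\sum_iR_iv_i=\sum_{i\in D}(\hat r\varepsilon_i+\delta_i)(\varepsilon_i\hat h+\tilde v_i)=\varsigma^2|D|\,\hat r\hat h+\tilde O\big(\sqrt n\,(1+\|\delta\|)\big).$$

Identify $\hat h$ with the function $\langle\hat h,\chi(\cdot)\rangle$. We have shown that $(\hat h,w)$ solves (3) up to a forcing term whose norm has time integral $\tilde O(n^{-1/2})$. For bounded $h$ and $\Lambda_j$, the vector field of (3) is Lipschitz in $(h,w,\Lambda_j)$ with a dimension-free constant. Grönwall's inequality, applied phase by phase, gives
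$$\sup_t\big(\|\hat h_t-h_t\|+\|w_t-\bar w_t\|\big)\to0,$$
also after $o(1)$ changes of the starting points and the $\Lambda_j$.

**Step 4: Predictions at a fixed time.** By (8) and (9), it remains to prove $\sum_{i=1}^ns_i^2=o(n)$. At all times $\|\delta\|+\|s\|=\tilde O(\sqrt n)$ and $\|b\|+\|e'\|=\tilde O(1)$. Property 2 then gives $\langle\varepsilon,\delta\rangle=\tilde O(\sqrt n)$, so
$$2\mathcal L_t=\hat r_t^2\|\varepsilon\|^2+\|\delta_t\|^2+\tilde O(\sqrt n).$$
For large $n$, the interval $[t-n^{-1/2},t]$ lies in one phase. By (9), it contains a time $t'$ with $\|\delta_{t'}\|^2=\tilde O(\sqrt n)$. By (10), $|\hat r_t-\hat r_{t'}|=\tilde O(n^{-1/4})$. Since $\mathcal L_t\le\mathcal L_{t'}$, we get $\|\delta_t\|^2=\tilde O(n^{3/4})$. Thus $\sum_{i\in D}s_i^2=o(n)$.

Finally, $s_i=\langle\beta,\phi_0(c_i)\rangle$ for all $i$, for one vector $\beta$ with $\|\beta\|\le\|\tilde u\|=\tilde O(1)$. Property 3 extends the bound from $D$ to all $n$ examples. ∎

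### A.3. Proof of Theorem 2

Count time from the request. Put $\varrho_t=\langle\bar w_t,w_0\rangle$ and $S_t=\int_0^tr_s\,ds$. By (3),
$$h_t=M_*\psi(\langle\cdot,w_0\rangle)+\int_0^tr_s\,\psi(\langle\cdot,\bar w_s\rangle)\,ds,\qquad \dot r=-r\big(1+\Lambda\langle\nabla h,A\nabla h\rangle\big).\tag{11}$$
Since $r_0=1-M_0\in(0,2)$, the function $r$ is positive and decreasing, and $r_t\le r_0e^{-t}$. Define $Y_t=1-r_t-S_t$. From (11) and $|\psi|\le1$,
$$\dot Y\ge0,\qquad Y_0=M_0,\qquad M_t-2S_t\le Y_t\le\min(M_t,\,1-r_t).\tag{12}$$

**(a)** By (12), $M_t\ge Y_t\ge M_0$. Also $S_t\le(1-M_0)(1-e^{-t})$, so
$$r_t\ge1-M_t-S_t\ge e^{-t}-M_t+M_0(1-e^{-t})\ge e^{-t}-M_t-\mu .$$

**(b)** The function $\psi$ is strictly increasing on $[\rho_+,1]$. Part (a) and continuity therefore give $\varrho_t\ge\rho$. Let $E(w)=1-\psi(\langle w,w_0\rangle)$. On $[\rho,1]$, both $\psi'(\varrho)$ and $1+\varrho$ are bounded below by positive constants, while $E\le\psi'(1)(1-\varrho)$. So along the path,
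$$\|\nabla E\|^2=\psi'(\varrho)^2(1-\varrho^2)\ge c_0E .$$
By (11), $\nabla h=-M_*\nabla E+O(S)$, and $M_*\ge\frac12$. Using $S$ as the time variable, Young's inequality gives
$$\frac{dE}{dS}=\Lambda\langle\nabla E,A\nabla h\rangle\le-c\Lambda E+C\Lambda S^2,\qquad\text{so}\qquad E\le2e^{-c\Lambda S}+C'S^2 .$$
Put $S_1=\log\Lambda/(c\Lambda)$. There are two cases.

- If $S_t\ge S_1$, apply (12) at the time when $S=S_1$. This gives $Y_t\ge M_*-2/\Lambda-C'S_1^2-2S_1$.
- If $S_t<S_1$, monotonicity gives $r_t\le S_1/t$. Hence $Y_t\ge1-(1+1/t)S_1$.

In both cases, (12) yields the claim.

**(c)** If $\rho<\rho_-$, then $\psi(\varrho_t)\ge\psi(\rho)>\psi(\rho_-)$ by (a). So $\varrho_t$ never reaches $\rho_-<0$, and $|M_t|\le\mu$.

If $\rho=-1$, the constant path $\bar w_t=-w_0$ solves (3), because every smooth function of $\langle\cdot,w_0\rangle$ has zero gradient at $\pm w_0$. Uniqueness gives the stated formulas.

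Now let $\Sigma=I$ and $\rho\le\rho_+$. By uniqueness, the path stays on a great circle through $w_0$. Let $\alpha_t$ be its angle from $w_0$, and put $\Psi(\alpha)=\psi(\cos\alpha)$. Then
$$\dot\alpha_t=\Lambda r_t\Big[M_*\Psi'(\alpha_t)+\int_0^tr_s\Psi'(\alpha_t-\alpha_s)\,ds\Big].$$
The interval $\mathcal I=[\arccos\rho_+,\pi]$ contains $\alpha_0$ and has length less than $\pi/2$. The odd function $\Psi'$ vanishes at its endpoints and is nonpositive on $[0,\pi/2]$.

Let $\Delta_t=\max_{s\le t}\operatorname{dist}(\alpha_s,\mathcal I)$. If $\alpha_t$ lies above $\mathcal I$, projecting every angle onto $\mathcal I$ makes the bracket nonpositive and changes it by at most $C\Delta_t$. The case below $\mathcal I$ is symmetric. Thus $\Delta_t\le C\Lambda\int_0^t\Delta_s\,ds$, and $\Delta_t=0$. So $\varrho_t\le\rho_+<0$ and $|M_t|\le\mu$. ∎

### A.4. Proof of Theorem 3

We first treat the ReLU kernel, for which [15]
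$$\kappa'(\rho)=1-\frac{\arccos\rho}{\pi},\qquad \kappa(-1)=0,\qquad \kappa(0)=\frac1\pi,\qquad \kappa(1)=1 .$$
Unrolling (2) gives
$$\Theta_\ell(\rho)=\sum_{i=0}^\ell\rho_i\prod_{j=i}^{\ell-1}\kappa'(\rho_j)=\rho\prod_{j<\ell}\kappa'(\rho_j)+\Theta_{\ell-1}(\kappa(\rho)).\tag{13}$$

**Residual memory.** For $\rho\in[-1,0]$, the first term on the right of (13) lies in $[-\frac12,0]$. The second lies between $\Theta_{\ell-1}(0)$ and $\Theta_{\ell-1}(\kappa(0))=\Theta_\ell(0)\le1+\Theta_{\ell-1}(0)$. Hence
$$\max_{[-1,0]}\Theta_\ell-\min_{[-1,0]}\Theta_\ell\le\tfrac32,\tag{14}$$
and $\mu\le3/(2\lambda)$.

To bound $\lambda$, start (2) at $\gamma$ and put $x_j=1-\rho_j\in(0,1]$. We have
$$\frac{\sqrt{2x_j}}{\pi}\le1-\kappa'(\rho_j)\le\frac{\sqrt{x_j}}2 .$$
Convexity gives $x_{j+1}\ge x_j(1-\sqrt{x_j}/2)$, and so $x_{j+1}^{-1/2}\le x_j^{-1/2}+\frac12$. Therefore $1-\kappa'(\rho_j)\ge c_\gamma/(j+1)$. In the sum (13) for $\Theta_L(\gamma)$, every term is at most $1$, and those with $i\le L/2$ are at most $e^{-c_\gamma/2}$. Since $\Theta_L(1)=L+1$, we get $\lambda\ge(1-e^{-c_\gamma/2})L/2$. Thus $\mu\le C_\gamma/L$.

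**The barrier.** Write $\rho=-\cos\omega$ with $\omega\in(0,\pi/2]$, so that $\kappa'(\rho)=\omega/\pi$. Put
$$\zeta(x)=\frac{\kappa''(x)}{\kappa'(x)}=\frac1{\pi\kappa'(x)\sqrt{1-x^2}} .$$
Differentiating (2) and dividing by $\prod_{j\le\ell}\kappa'(\rho_j)$ gives, by induction, $\Theta'=QH$, where
$$Q=\prod_{\ell<L}\kappa'(\rho_\ell)>0,\qquad H=L+1-\frac{\cot\omega}{\omega}+\sum_{\ell=1}^{L-1}\zeta(\rho_\ell)\Theta_\ell .\tag{15}$$
As $\omega\to0$, $Q$ is of order $\omega$ and $H\sim-\omega^{-2}$. So $\Theta'(\rho)\to-\infty$, while $\Theta'(\gamma\rho)$ stays bounded. Hence $\psi$ decreases strictly near $-1$, and $\psi(-1)>\min\psi$.

**Location of the threshold.** Suppose $\omega^2\ge2/L$, and let $\rho'=\gamma\rho$, with iterates $\rho'_\ell$. Since $\rho\le\rho'\le0\le\kappa(\rho)$, monotonicity gives $\rho_\ell\le\rho_\ell'\le\rho_{\ell+1}$. Consequently,
$$Q(\rho')\le\prod_{\ell=1}^L\kappa'(\rho_\ell)\le\frac\pi\omega\,Q(\rho).$$

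We next show $H(\rho')\le9H(\rho)$. On $[-1,0]$, recursion (2) gives $\Theta_1\ge-1/\pi$, $\Theta_2\ge0$, and $\Theta_\ell\ge1/\pi$ for $\ell\ge3$. For $\ell=1,2$, the iterates lie in $[0,\frac23]$, where $\zeta\le1$, and $\Theta_\ell\le\ell+1$. Let $\Gamma\ge0$ be the part of the sum in (15) with $\ell\ge3$. Using $\cot\omega\le1/\omega$,
$$H(\rho)\ge\frac{L+1}2+\Gamma(\rho),\qquad H(\rho')\le L+6+\Gamma(\rho').$$
For $x\ge0$ we have $1-\kappa(x)\ge(1-x)/2$. So for $\ell\ge3$, the formula for $\zeta$ gives $\zeta(\rho_\ell')\le\sqrt2\,\zeta(\rho_\ell)$, and (14) gives $\Theta_\ell(\rho')\le(1+3\pi/2)\Theta_\ell(\rho)$. Thus $\Gamma(\rho')\le9\Gamma(\rho)$, and $H(\rho')\le9H(\rho)$.

It follows that $\Theta'(\rho)>0$ and
$$\lambda\psi'(\rho)=\Theta'(\rho)-\gamma\Theta'(\rho')\ge\Big(1-\frac{9\pi\gamma}{\omega}\Big)\Theta'(\rho).$$
In particular, $\psi'(\rho)>0$ whenever $2/\sqrt L+30\gamma\le\omega\le\pi/2$. If this range is empty, the angle bound follows from $\rho_+<0$.

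**Smooth activations.** We have $\kappa'(\rho)=\mathbb E\sigma'(Z)\sigma'(Z')$. As $\eta\to0$, Cauchy–Schwarz shows that $\kappa$ and $\kappa'$ converge uniformly on $[-1,1]$ to their ReLU versions. The same then holds for $\Theta$ and $\psi$. Each $\psi$ is a power series bounded by $1$ on the unit disc, so Vitali's theorem gives locally uniform convergence of $\psi'$ on $(-1,1)$.

For small $\eta$, therefore, the bound on $\mu$ persists with a doubled constant, $\psi(-1)>\min\psi$ persists, and $\psi'$ stays positive on the compact range above. These are the three claims. ∎

### A.5. Proof of Theorem 4

By induction over the phases, $h_t$ is a function of $\langle\cdot,w_0\rangle$, so its gradient vanishes at both poles $\pm w_0$. Hence $\bar w_t=(-1)^jw_0$ throughout phase $j$. The network's restart points differ from these by $o(1)$, as Theorem 1 allows. Part (a) follows from $h_T=M_*\psi(\langle\cdot,w_0\rangle)$.

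For (b), write $\beta=\psi(-1)$. Let $(a,a')$ be the values of $1-h$ at the occupied pole and at the opposite pole. A request swaps them, and a phase maps
$$(a,a')\mapsto\big(e^{-T}a,\ a'-M_*\beta a\big).$$
Since $e^{-T}+M_*|\beta|\le1$, neither operation increases $|a|+|a'|$. Starting from $(1,1)$, the pair just before the second request is
$$\big(e^{-T}(1-M_*\beta),\ \ e^{-T}-M_*\beta(1-M_*\beta)\big).$$
Its $\ell^1$ norm is at most $2e^{-T}+3|\beta|$. An example removed at request $j\ge2$ has memory $h_{jT}(w_0)$ or $h_{jT}(-w_0)$ from then on. Both lie within this distance of $1$. ∎
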